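\documentclass[10pt,conference,letterpaper]{IEEEtran}

\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mycorollary}{Corollary}
\newtheorem{myproposition}{Proposition}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{{\bf \LARGE A Short Proof of the Jump Formula for Link Failures in Integrator Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that a link fails in a linear network of single integrators with a sufficiently smooth input. Rahimian and Preciado proved that the derivatives of a node's response do not jump at orders below the distance from the tail of the link to that node, and they expressed the jump at the order equal to this distance as a weighted sum over walks. We prove their theorem, in full generality, by one short induction: away from the head of the failed link, the jumps and the walk sums obey the same recursion. The proof uses no solution formula, matrix powers or Laplace transform, and it never considers walks in the faulty network. The same induction covers bidirectional and other simultaneous link failures.
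\end{abstract}

\section{Introduction}

The agents of a networked system coordinate through their links, and the loss of one link can change the behavior of the whole network \cite{mesbahi}. Failure detection and isolation (FDI) aims to notice and locate such a loss from the responses of the agents. One line of work asks when the nominal and faulty networks generate different trajectories; a recent account is given in \cite{fattore}.

Rahimian and Preciado instead examine the derivatives of the responses at the instant of failure. They treat Laplacian dynamics in \cite{CDC13} by comparing the walks of the nominal and faulty digraphs, and networks of identical LTI agents in \cite{LTI} by a Laplace-domain analysis. The main theorem of \cite{source} gives the jump formula for single integrators with arbitrary real weights, a sufficiently smooth input, and an arbitrary reweighting of the remaining edges into the head of the failed link. Its proof computes the derivatives in closed form on both sides of the failure, subtracts them, and shows that most of the resulting walks cancel.

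In this paper we reverse the order of these operations. We subtract first, in the scalar equation of one node, and only then iterate. The state and the input drop out, and what remains is the recursion that generates sums over walks. The underlying intuition, that each integrator on a path delays a jump by one order of differentiation, is stated informally at the end of Section~III of \cite{source}. It is also the principle behind discontinuity tracking in systems of delay equations \cite{wille}. Shortest paths play a similar role in the short-time behavior of heat kernels on graphs \cite{keller,steinerberger} and in the relative degree of consensus networks \cite{zelazo}. Our contribution is the direct proof, which relies on none of these results.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:main} states the theorem and its version for simultaneous failures. Section~\ref{sec:examples} gives two examples and compares the argument with earlier ones, and Section~\ref{sec:conc} offers closing remarks. The proofs are collected in the Appendix.

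\section{Preliminaries}\label{sec:pre}

Our notation follows \cite{source}. Vectors are written in boldface, $\mathbf{e}_i$ is the $i$-th standard basis vector of $\mathbb{R}^n$, and $a_{pq}$ is the $(p,q)$ entry of a matrix $A$.

Let $\mathcal{G}=(\mathcal{V},\mathcal{E})$ be a digraph on $\mathcal{V}=\{\nu_1,\ldots,\nu_n\}$, with self-loops allowed. The edge $(\nu_q,\nu_p)$ has \emph{tail} $\nu_q$ and \emph{head} $\nu_p$, and we put $\mathcal{N}_p:=\{q:(\nu_q,\nu_p)\in\mathcal{E}\}$. An \emph{in-weighting} on $\mathcal{G}$ is a matrix $A\in\mathbb{R}^{n\times n}$ with $a_{pq}=0$ whenever $q\notin\mathcal{N}_p$. It gives the edge $(\nu_q,\nu_p)$ the weight $a_{pq}$, and it gives a walk the product of the weights of its edges.

We write $\Omega^m(\nu_q,\nu_p)$ for the set of walks of length $m$ from $\nu_q$ to $\nu_p$, and $\Phi(\Omega^m(\nu_q,\nu_p),A)$ for the sum of their weights. Each node has one walk of length $0$ to itself, of weight $1$, and there are no walks of negative length. The distance $\dist(\nu_q,\nu_p)$ is the least length of a walk from $\nu_q$ to $\nu_p$, or $\infty$ if there is none. The largest distance is $\diam(\mathcal{G})$. Walks and distances always refer to the nominal digraph $\mathcal{G}$.

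For a trajectory $\mathbf{x}=(x_1,\ldots,x_n)^T$ and an integer $k\geqslant0$, the jump of the $k$-th derivative of $x_p$ at time $t_f$ is
\[
\Delta_{t_f}(p,k):=x_p^{(k)}(t_f^+)-x_p^{(k)}(t_f^-).
\]

\section{Derivative Jumps in Networks of Single-Integrators}\label{sec:main}

Let $A$ be an in-weighting on $\mathcal{G}$ that is replaced by a matrix $\bar{A}\in\mathbb{R}^{n\times n}$ at time $t_f>t_0$. The state $\mathbf{x}$ is continuous and satisfies
\begin{equation}\label{eq:dyn}
\dot{\mathbf{x}}(t)=
\begin{cases}
A\mathbf{x}(t)+B\mathbf{w}(t), & t_0<t<t_f,\\
\bar{A}\mathbf{x}(t)+B\mathbf{w}(t), & t>t_f,
\end{cases}
\end{equation}
where $B$ is a constant matrix. The output of node $\nu_p$ is $x_p$. As in \cite{source}, the input $\mathbf{w}$ is assumed throughout to be $\diam(\mathcal{G})+1$ times differentiable, which means smooth if the diameter is infinite.

In particular, $\mathbf{w}^{(m)}$ is continuous for $m\leqslant\diam(\mathcal{G})$. For these $m$, differentiating \eqref{eq:dyn} shows successively that $\mathbf{x}^{(m+1)}$ exists on each side of $t_f$ and inherits one-sided limits from $\mathbf{x}^{(m)}$. So $\Delta_{t_f}(p,k)$ is defined for $0\leqslant k\leqslant\diam(\mathcal{G})+1$.

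In the model of \cite{source}, the failure of a link $(\nu_j,\nu_i)\in\mathcal{E}$ makes $\bar{a}_{ij}=0$, may alter the other weights in row $i$, and leaves all other rows of $A$ as they are. Of these properties we need only the last. For each row $i$, set
\[
c_i:=\sum_{q=1}^{n}(\bar{a}_{iq}-a_{iq})\,x_q(t_f).
\]

\begin{mytheorem}\label{theo:main}
In the network \eqref{eq:dyn}, suppose that $\bar{A}$ agrees with $A$ outside row $i$, and let $\nu_p$ be any node.

(a) For every integer $k$ with $1\leqslant k\leqslant\dist(\nu_i,\nu_p)+1$,
\begin{equation}\label{eq:main}
\Delta_{t_f}(p,k)=c_i\,\Phi(\Omega^{k-1}(\nu_i,\nu_p),A).
\end{equation}

(b) In particular, if the link $(\nu_j,\nu_i)\in\mathcal{E}$ fails at $t_f$, then \eqref{eq:main} holds for $k=\dist(\nu_j,\nu_p)$ when this distance is finite, and $\Delta_{t_f}(p,k)=0$ for $0\leqslant k<\dist(\nu_j,\nu_p)$.
\end{mytheorem}

\begin{IEEEproof} This is proved in part A of the Appendix. \end{IEEEproof}

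Part (b) is Theorem~1 of \cite{source}. No walk from $\nu_i$ to $\nu_p$ is shorter than $\dist(\nu_i,\nu_p)$, so part (a) also contains Corollary~1 of \cite{source}, which measures distance from the head of the link.

\begin{mycorollary}\label{coro:head}
In the setting of Theorem~\ref{theo:main}, let $d=\dist(\nu_i,\nu_p)$. Then $\Delta_{t_f}(p,k)=0$ for all integers $0\leqslant k\leqslant d$. If $d$ is finite, then $\Delta_{t_f}(p,d+1)$ equals $c_i$ times the total weight of the shortest paths from $\nu_i$ to $\nu_p$.
\end{mycorollary}

\subsection{Bidirectional and Simultaneous Link Failures}

When a link fails in both directions, two rows of $A$ may change. The proof of Theorem~\ref{theo:main} works for any number of rows.

\begin{myproposition}\label{prop:many}
In the network \eqref{eq:dyn}, suppose that $\bar{A}$ agrees with $A$ outside a nonempty set $\mathcal{S}$ of rows, and put $d(p):=\min_{s\in\mathcal{S}}\dist(\nu_s,\nu_p)$. For every node $\nu_p$ and every integer $k$ with $1\leqslant k\leqslant d(p)+1$,
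\begin{equation}\label{eq:many}
\Delta_{t_f}(p,k)=\sum_{s\in\mathcal{S}}c_s\,\Phi(\Omega^{k-1}(\nu_s,\nu_p),A).
\end{equation}
In particular, $\Delta_{t_f}(p,k)=0$ for $1\leqslant k\leqslant d(p)$.
\end{myproposition}

\begin{IEEEproof} This is proved in part B of the Appendix. \end{IEEEproof}

For a bidirectional link between $\nu_i$ and $\nu_j$, take $\mathcal{S}=\{i,j\}$. The first possible jump at $\nu_p$ is then determined by the nearer endpoint. If the endpoints are equally far from $\nu_p$, their contributions add, and they may cancel.

\section{Examples and Discussion}\label{sec:examples}

\subsection{A Directed Path}

The range of $k$ in Theorem~\ref{theo:main}(a) cannot be extended upward in general. Take the directed path with $\dot{x}_1=w\equiv1$ and $\dot{x}_p=x_{p-1}$ for $2\leqslant p\leqslant n$, and let $(\nu_1,\nu_2)$ fail, so that the second row of $\bar{A}$ is zero. For $p\geqslant2$ we have $\dist(\nu_2,\nu_p)=p-2$ and $x_p^{(p-1)}=\dot{x}_2$, which equals $x_1$ before the failure and $0$ after it. Hence $\Delta_{t_f}(p,p-1)=-x_1(t_f)=c_2$, in agreement with \eqref{eq:main}. At the next order $\Delta_{t_f}(p,p)=-1$, although $\Omega^{p-1}(\nu_2,\nu_p)$ is empty.

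\subsection{A Single Bidirectional Link}

Let $\dot{x}_1=x_2-x_1$ and $\dot{x}_2=x_1-x_2$, and let the link fail in both directions, so that $\bar{A}=0$. Then $\Delta_{t_f}(1,1)=x_1(t_f)-x_2(t_f)$, which is nonzero unless the agents agree. Proposition~1 of \cite{source} is printed with the maximum of the two endpoint distances, and would predict no jump below order $2$ here. The minimum is needed, as in Proposition~\ref{prop:many}. Definition~1 of \cite{source}, on which the sensor placement there is based, already assigns the correct order when the two distances differ.

\subsection{Comparison with Earlier Arguments}

The proof in \cite{source} starts from the variation-of-constants formula and writes the jump in terms of the matrices $\bar{A}^m-A^m$ and the derivatives of the input. It expands these matrices over the walks of two digraphs and partitions the walks. Separate arguments about walk lengths then cancel one class, match the other class across the two digraphs, and remove the input terms. The proof of the Laplacian case in \cite{CDC13} is of the same kind. None of these steps is needed here.

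The approach of \cite{LTI} replaces the failure by an equivalent input at $\nu_i$. One must then determine how that input reaches $\nu_p$, and convert the answer into a statement about one-sided derivatives. In \cite{LTI} this is done in the Laplace domain. One could instead use a short-time expansion of $e^{tA}$, as in \cite{keller,steinerberger}, or a relative-degree computation. Closest in form to our argument is the proof of \cite[Proposition~2]{zelazo}, on the relative degree of undirected nonlinear consensus networks. It also extends shortest paths one edge at a time, while tracking each output derivative as a leading part plus a remainder.

By inducting on the jumps themselves, we need no auxiliary input, no expression for the output derivatives and no remainder. The induction hypothesis is just the formula to be proved.

\section{Conclusions}\label{sec:conc}

We gave a direct proof of the jump formula of Rahimian and Preciado for linear single-integrator networks with sufficiently smooth inputs. The failure enters the argument once, through the jump of the first derivative. From there the jump is passed along by equations that the failure has not changed, and it picks up one edge weight at each differentiation. This explains why only the nominal walks appear in the formula, and why simultaneous failures need no further idea.

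\appendix[Proofs of the Main Results]

\subsection{Theorem~\ref{theo:main}}

(a) Write $\phi_m(p):=\Phi(\Omega^m(\nu_i,\nu_p),A)$. We use induction on $k$, for all nodes at once.

Since $\mathbf{x}$ and $\mathbf{w}$ are continuous, \eqref{eq:dyn} shows that $\dot{\mathbf{x}}$ jumps by $(\bar{A}-A)\mathbf{x}(t_f)=c_i\mathbf{e}_i$. This is the case $k=1$.

Let $2\leqslant k\leqslant\dist(\nu_i,\nu_p)+1$. Then $p\neq i$, so the equation
\[
\dot{x}_p=\sum_{q\in\mathcal{N}_p}a_{pq}x_q+[B\mathbf{w}]_p
\]
holds on both sides of $t_f$. Differentiate it $k-1$ times and take jumps. As $\mathbf{w}^{(k-1)}$ is continuous,
\begin{align}
\Delta_{t_f}(p,k)&=\sum_{q\in\mathcal{N}_p}a_{pq}\,\Delta_{t_f}(q,k-1)\label{eq:rec}\\
&=c_i\sum_{q\in\mathcal{N}_p}a_{pq}\,\phi_{k-2}(q)=c_i\,\phi_{k-1}(p).\nonumber
\end{align}
The second equality is the induction hypothesis, which applies because $k-1\leqslant\dist(\nu_i,\nu_p)\leqslant\dist(\nu_i,\nu_q)+1$ for $q\in\mathcal{N}_p$. The third groups the walks by their last edge.

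(b) For $k=0$ both sides of \eqref{eq:main} vanish. Since $(\nu_j,\nu_i)$ is an edge, $\dist(\nu_j,\nu_p)\leqslant\dist(\nu_i,\nu_p)+1$, so (a) covers $1\leqslant k\leqslant\dist(\nu_j,\nu_p)$. If $k<\dist(\nu_j,\nu_p)$, then $k-1<\dist(\nu_i,\nu_p)$, and the sum over walks in \eqref{eq:main} is empty. \hfill{\scriptsize$\blacksquare$}

\subsection{Proposition~\ref{prop:many}}

Put $\psi_m(p):=\sum_{s\in\mathcal{S}}c_s\Phi(\Omega^m(\nu_s,\nu_p),A)$. The jump of $\dot{\mathbf{x}}$ is $\sum_{s\in\mathcal{S}}c_s\mathbf{e}_s$, which gives \eqref{eq:many} for $k=1$. If $2\leqslant k\leqslant d(p)+1$, then $p\notin\mathcal{S}$, so row $p$ is unchanged and the recursion \eqref{eq:rec} holds. Each $q\in\mathcal{N}_p$ satisfies $k-1\leqslant d(p)\leqslant d(q)+1$. Induction on $k$ and grouping by the last edge therefore give
\[
\Delta_{t_f}(p,k)=\sum_{q\in\mathcal{N}_p}a_{pq}\,\psi_{k-2}(q)=\psi_{k-1}(p).
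\]
For $k\leqslant d(p)$, all the sets of walks in \eqref{eq:many} are empty. \hfill{\scriptsize$\blacksquare$}

\end{document}
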